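# A short proof that cross-validation chooses the number of pilot stages optimally

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chacón and Tenreiro proposed selecting the number of pilot stages of a plug-in bandwidth by least-squares cross-validation. Under smoothness and tail conditions on the density, they showed that this choice is asymptotically optimal in integrated squared error. We give a short, self-contained proof, based on second moments, Plancherel's identity and the fundamental theorem of calculus. It applies to every bounded density on the line, provided that the kernel is a symmetric, continuously differentiable density which decreases rapidly together with its derivative. It uses no asymptotic property of the plug-in bandwidths, and it shows that the relative excess error is $O_P(n^{-1/10})$. For sufficiently smooth densities, a consistent scale estimate and a bounded, positive number of stages, the same tools give Chacón and Tenreiro's rates for the selected bandwidth, without their comparison condition on the reference distribution.

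**Keywords:** Bandwidth selection, cross-validation, kernel density estimation, plug-in rule, U-statistic.

**AMS Subject Classification:** Primary 62G07, Secondary 62G20.

## 1. Introduction

This paper gives an elementary proof of the optimality theorem of Chacón and Tenreiro (2008, Theorem 2), whose method answers a question of Park and Marron (1992). Theorem numbers refer to the 2008 preprint; see also Chacón and Tenreiro (2013).

Let $X_1,\dots,X_n$, $n\ge2$, be independent real observations with density $f$. For a function $A$ write $A_h(x)=A(x/h)/h$, $R(A)=\|A\|^2=\int A^2$ and $\mu_p(A)=\int x^pA(x)\,dx$. The kernel estimator of $f$ and its integrated squared error are
$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \mathrm{ISE}(h)=\|f_{nh}-f\|^2.$$
For smooth $f$ and even $r$, put $\psi_r=\int f^{(r)}f$. Plug-in rules aim at the asymptotically optimal bandwidth
$$h_0=c_1\psi_4^{-1/5}n^{-1/5},\qquad c_1=[R(K)/\mu_2(K)^2]^{1/5}\tag{1}$$
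(see Wand and Jones, 1995).

Fix an even $\nu\ge2$, let $\phi$ be the standard normal density, and let $G=\sum_{s=0}^{\nu/2-1}(-1)^s\phi^{(2s)}/(2^ss!)$. This kernel has order $\nu$, that is, $\int G=1$, $\mu_p(G)=0$ for $0<p<\nu$, and $\mu_\nu(G)\neq0$ (Wand and Schucany, 1990). Jones and Sheather (1991) estimate $\psi_r$ by
$$\hat\psi_r(g)=\frac1{n^2}\sum_{i,j=1}^n(G_g)^{(r)}(X_i-X_j),\qquad\text{ideally with}\quad g=\left|\frac{\nu!\,G^{(r)}(0)}{\mu_\nu(G)\,\psi_{r+\nu}\,n}\right|^{1/(r+\nu+1)}.\tag{2}$$
Given a scale estimate $\hat\sigma>0$, the $\ell$-stage bandwidth $\hat h_{\mathrm{PI},\ell}$ is built in three steps.

1. For $s=4+\ell\nu$, estimate $\psi_s$ by $\psi_s^{\rm NR}(\hat\sigma)$, where $\psi^{\rm NR}_s(\sigma)=(-1)^{s/2}s!/\{(2\sigma)^{s+1}(s/2)!\sqrt\pi\}$.
2. For $r=4+(\ell-1)\nu,\dots,4+\nu,4$ in turn, apply (2) with the preceding estimate in place of $\psi_{r+\nu}$. This step is empty when $\ell=0$.
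3. Insert the last estimate, denoted $\hat\psi_{4,\ell}$, in (1).

Chacón and Tenreiro choose $\ell$ by means of the criterion of Rudemo (1982) and Bowman (1984),
$$\mathrm{CV}(h)=R(f_{nh})-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$
Their optimality proof combines four results: the convergence of multistage bandwidths (Tenreiro, 2003), a uniform expansion of CV (Hall, 1983), a central limit theorem for the ISE (Hall, 1984), and a limit theorem for its minimum (Hall and Marron, 1987).

The difficulty is that the candidate bandwidths depend on the data, so that CV and ISE have to be compared uniformly in $h$. The closest earlier work is that of Stone (1984), who made such a comparison for all bounded densities, using Poissonization and moments of high order. Nolan and Pollard (1987) treated the problem by chaining for U-processes. For a different class of kernels, Dalelane (2005) replaced chaining by wavelet expansions and exponential inequalities.

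We use none of these results. Uniformity will come from the inequality
$$\mathbb E\sup_{h\in I}|Y(h)|\le\mathbb E|Y(a)|+\int_I\mathbb E|hY'(h)|\,\frac{dh}h,\tag{3}$$
valid for a continuously differentiable random function $Y$ on an interval $I\subset(0,\infty)$ and any $a\in I$. It follows at once from $Y(h)=Y(a)+\int_a^hY'$. It suffices here because $h\,\partial K_h/\partial h$ is again a fixed function rescaled by $h$. A single variance calculation therefore bounds both the error and its derivative.

Inequality (3) is the classical Sobolev inequality in its simplest form. The derivative $h\,d/dh$ also appears in the proofs of Lee, Ryu, Lee and Jeon (2026), who study cross-validation with a fixed number of folds for twice continuously differentiable densities on compact manifolds. We take the splitting of a U-statistic from Hoeffding (1948). Its use for $\mathrm{CV}-\mathrm{ISE}$, and the idea of bounding the bias from below by Fourier transforms, go back to Stone (1984). What we need of these devices is proved below.

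Section 2 states the uniform comparison, Section 3 applies it to the number of stages, and Section 4 contains the proofs.

## 2. Uniform behaviour of the ISE and of the cross-validation criterion

Call a function *rapidly decreasing* if it is continuous and is $O(|x|^{-m})$ at infinity for every $m$. Our standing assumption is the following.

**(A)** *The density $f$ is bounded. The kernel $K$ is a symmetric, continuously differentiable density, and $K$ and $K'$ are rapidly decreasing.*

Errors will be measured against
$$w(h)=\frac{R(K)}{nh}+\|b_h\|^2,\qquad\text{where }b_h=K_h*f-f.$$
The next lemma replaces the usual Taylor expansion of the bias $b_h$, and is the reason that $f$ need not be smooth.

**Lemma 1.** *Assume (A), and let $Q$ be even and rapidly decreasing with $\int Q=0$. There are constants $c,C>0$ such that, for all $h>0$,*
$$\|b_h\|\ge c\min(h^2,1)\qquad\text{and}\qquad\|Q_h*f\|\le C\|b_h\|.$$

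Put $T=\frac2n\sum_if(X_i)-R(f)$. Since $T$ does not involve $h$, the criteria CV and $\mathrm{CV}+T$ rank bandwidths in the same way.

**Theorem 1.** *Under (A), the random variable*
$$\Delta_n=\sup_{h>0}\frac{|\mathrm{ISE}(h)-w(h)|+|\mathrm{CV}(h)+T-\mathrm{ISE}(h)|}{w(h)}$$
*satisfies $\mathbb E\Delta_n\le Cn^{-1/10}$ for all $n\ge2$, where $C$ depends only on $f$ and $K$.*

The supremum runs over all $h>0$, so there will be no need to locate the plug-in bandwidths.

## 3. Cross-validatory choice of the number of stages

Given a largest number of stages $\mathrm L$, let $\hat\ell(\mathrm L)$ minimize $\mathrm{CV}(\hat h_{\mathrm{PI},\ell})$ over $\ell\in\{0,1,\dots,\mathrm L\}$. The main result is as follows.

**Theorem 2.** *Under (A), for any positive scale estimate $\hat\sigma$,*
$$\frac{\mathrm{ISE}(\hat h_{\mathrm{PI},\hat\ell(\mathrm L)})}{\min_{0\le\ell\le\mathrm L}\mathrm{ISE}(\hat h_{\mathrm{PI},\ell})}=1+O_P(n^{-1/10}).$$
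*In particular, the ratio tends to one in probability.*

Chacón and Tenreiro (2008, Theorem 2) obtain the convergence in probability under these hypotheses:

- $f$ has bounded derivatives up to order $4+\mathrm L\nu$, and its distribution function satisfies $\int\{F(1-F)\}^{1/2}<\infty$;
- $K$ is a symmetric density with compact support and a Hölder continuous second derivative;
- $\hat\sigma-\sigma_f=O_P(n^{-1/2})$ for some $\sigma_f\neq0$.

These imply (A). They also make the standard deviation estimate positive with probability tending to one, and redefining it on the remaining event does not affect the conclusion. Theorem 2 thus contains their theorem in full. It also covers the Gaussian kernel.

The proof works equally well when $\mathrm L$ depends on $n$ or on the data. We do not claim that the exponent $1/10$ is sharp in Theorem 2. Nor do we reprove Stone's (1984) theorem in its generality, which includes almost sure convergence, several dimensions and rougher kernels.

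The same tools give the other theorem of Chacón and Tenreiro, on rates of convergence. It plays no part in the proof of Theorem 2.

**Theorem 3.** *Fix $\mathrm L\ge1$. Suppose that $f$ has bounded derivatives up to order $4+\mathrm L\nu$ and that $\hat\sigma$ converges in probability to a positive constant. Then, for every random $\hat\ell$ with values in $\{1,\dots,\mathrm L\}$,*
$$\hat h_{\mathrm{PI},\hat\ell}/h_0-1=O_P(n^{-\alpha}),\qquad\alpha=\min\{\nu/(\nu+5),\,1/2\}.$$
*Thus $\alpha=2/7$ for $\nu=2$, $\alpha=4/9$ for $\nu=4$, and $\alpha=1/2$ for $\nu\ge6$.*

Chacón and Tenreiro (2008, Theorem 3) deduce these rates from those of Tenreiro (2003) by ordering the candidate bandwidths. For this they assume $|\psi_{4+\ell\nu}|\ge|\psi^{\rm NR}_{4+\ell\nu}(\sigma_f)|$ for $1\le\ell\le\mathrm L$. Neither the ordering nor this assumption is needed here.

## 4. Proofs

Positive constants $c,C$ may change from line to line, but never depend on $n$ or on the bandwidth. We write $\langle u,v\rangle=\int uv$ and $\mathcal Fu(t)=\int e^{itx}u(x)\,dx$.

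**Proof of Lemma 1:** The function $1-\mathcal FK(t)=\int(1-\cos tx)K(x)\,dx$ is continuous and is positive for $t\ne0$. It is asymptotic to $\mu_2(K)t^2/2$ at zero and tends to $1$ at infinity. Hence $1-\mathcal FK(t)\ge c\min(t^2,1)$. Since $Q$ is even and $\int Q=0$,
$$|\mathcal FQ(t)|=\Big|\int(1-\cos tx)Q(x)\,dx\Big|\le C\min(t^2,1).$$
Plancherel's identity now gives
$$c\,\|Q_h*f\|^2\le\int\min(h^4t^4,1)\,|\mathcal Ff(t)|^2\,dt\le C\|b_h\|^2 .$$
This proves the second assertion. The first follows from $\min(h^4t^4,1)\ge\min(h^4,1)\min(t^4,1)$. □

**Proof of Theorem 1:**

*Step 1: second moments.* For bounded, square-integrable functions $u$ and $A$, with $A$ even, put
$$S(u)=\frac1n\sum_iu(X_i)-\langle u,f\rangle,\qquad U(A)=\frac1{n(n-1)}\sum_{i\ne j}A(X_i-X_j),$$
and define $V(A)$ by
$$U(A)=\langle A*f,f\rangle+2S(A*f)+V(A).\tag{4}$$
Then
$$\mathbb E|S(u)|\le\frac{C\|u\|}{\sqrt n},\qquad\mathbb E|U(A)|\le C\|A\|,\qquad\mathbb E|V(A)|\le\frac{C\|A\|}n.\tag{5}$$
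Indeed, $X_1$ and $X_1-X_2$ have densities bounded by $M=\sup f$. So $\mathbb Eu(X_1)^2\le M\|u\|^2$ and $\mathbb EA(X_1-X_2)^2\le M\|A\|^2$, which gives the first two bounds. For the third, $V(A)$ is the average of the $\binom n2$ variables
$$A(X_i-X_j)-(A*f)(X_i)-(A*f)(X_j)+\langle A*f,f\rangle,\qquad i<j.$$
Each has conditional mean zero given $X_i$, and also given $X_j$, so they are uncorrelated. Each has variance $\operatorname{Var}A(X_1-X_2)-2\operatorname{Var}(A*f)(X_1)\le M\|A\|^2$.

*Step 2: the errors and their derivatives.* Let $N=K*K$, which also satisfies the conditions on the kernel in (A). We have
$$R(f_{nh})=\frac{R(K)}{nh}+\Big(1-\frac1n\Big)U(N_h),\qquad\langle f_{nh},f\rangle=\langle K_h*f,f\rangle+S(K_h*f).$$
Using (4) and $\langle N_h*f,f\rangle=\|K_h*f\|^2$, we get the identities
$$\mathrm{ISE}(h)-w(h)=V(N_h)-\tfrac1nU(N_h)+2S\big((N-K)_h*f\big),\tag{6}$$
$$\mathrm{CV}(h)+T-\mathrm{ISE}(h)=-2V(K_h)-2S(b_h).\tag{7}$$
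Let $Z(h)$ denote either of these two errors. For $A=K$ or $A=N$,
$$h\frac{\partial}{\partial h}A_h=\dot A_h,\qquad\text{where }\dot A(x)=-(xA(x))'.\tag{8}$$
The function $\dot A$ is even and rapidly decreasing, and has integral zero. Rapid decrease permits differentiation under the integral sign. Thus $Z$ is continuously differentiable, and $hZ'(h)$ equals, respectively,
$$V(\dot N_h)-\tfrac1nU(\dot N_h)+2S\big((\dot N-\dot K)_h*f\big)\qquad\text{or}\qquad-2V(\dot K_h)-2S(\dot K_h*f).\tag{9}$$
Apply (5) to (6), (7) and (9). Here $\|A_h\|=\|A\|/\sqrt h$, and by Lemma 1 every argument of $S$ has norm at most $C\|b_h\|$. Therefore
$$\mathbb E|Z(h)|+\mathbb E|hZ'(h)|\le C\Big(\frac1{n\sqrt h}+\frac{\|b_h\|}{\sqrt n}\Big)\le C\sqrt{\frac{w(h)}n}.\tag{10}$$
Lemma 1 also gives
$$|hw'(h)|=\Big|2\langle b_h,\dot K_h*f\rangle-\frac{R(K)}{nh}\Big|\le Cw(h).\tag{11}$$

*Step 3: integration.* By (10), (11) and the quotient rule, $\mathbb E|h(Z/w)'(h)|\le C\{nw(h)\}^{-1/2}$. Since $c\le w(1)\le C$, we also have $\mathbb E|Z(1)|\le Cn^{-1/2}$.

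For $h\le1$, Lemma 1 gives $nw(h)\ge c(h^{-1}+nh^4)$. Apply (3) to $Z/w$ with $a=1$, and substitute $h=n^{-1/5}s$:
$$\mathbb E\sup_{h\le1}\frac{|Z(h)|}{w(h)}\le\frac C{\sqrt n}+C\int_0^1\frac{dh}{h\sqrt{h^{-1}+nh^4}}\le\frac C{\sqrt n}+\frac C{n^{1/10}}\int_0^\infty\frac{ds}{\sqrt{s+s^6}}.$$
The last integral is finite.

For $h\ge1$, Lemma 1 gives $w(h)\ge c$. Using (5) and Young's inequality $\|Q_h*f\|\le\|Q\|/\sqrt h$ in (9), we get $\mathbb E|hZ'(h)|\le C(nh)^{-1/2}$. So (3), applied to $Z$, yields
$$\mathbb E\sup_{h\ge1}\frac{|Z(h)|}{w(h)}\le\frac C{\sqrt n}\Big(1+\int_1^\infty h^{-3/2}\,dh\Big).$$
Adding the bounds for the two ranges and the two errors completes the proof. □

**Proof of Theorem 2:** The candidate bandwidths are well-defined positive numbers. Indeed, $\mathcal FG(t)=e^{-t^2/2}\sum_{s<\nu/2}t^{2s}/(2^ss!)>0$, so for even $r$ Fourier inversion gives $G^{(r)}(0)\ne0$ and
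$$(-1)^{r/2}\hat\psi_r(g)=\frac1{2\pi}\int t^r\,\mathcal FG(gt)\,\Big|\frac1n\sum_je^{itX_j}\Big|^2dt>0.$$

By Theorem 1, $\Delta_n=O_P(n^{-1/10})$, so the event $\{\Delta_n\le1/4\}$ has probability tending to one. On this event, for every $h>0$, we have $\mathrm{ISE}(h)\ge w(h)/2>0$ and hence $|\mathrm{CV}(h)+T-\mathrm{ISE}(h)|\le2\Delta_n\mathrm{ISE}(h)$. If $\hat h$ is the selected bandwidth and $h$ is any candidate, then
$$(1-2\Delta_n)\,\mathrm{ISE}(\hat h)\le\mathrm{CV}(\hat h)+T\le\mathrm{CV}(h)+T\le(1+2\Delta_n)\,\mathrm{ISE}(h).$$
The ratio in the theorem therefore lies between $1$ and $1+8\Delta_n$ on this event. □

**Proof of Theorem 3:** Fix an even $r$ with $4\le r\le4+(\mathrm L-1)\nu$, and put $\gamma=n^{-1/(r+\nu+1)}$ and $\delta=\gamma^\nu+n^{-1/2}$. We first show that, for fixed $0<a<b$,
$$\sup_{a\gamma\le g\le b\gamma}|\hat\psi_r(g)-\psi_r|=O_P(\delta).\tag{12}$$
Separating the diagonal terms in (2) gives
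$$\hat\psi_r(g)=\frac{G^{(r)}(0)}{ng^{r+1}}+\Big(1-\frac1n\Big)\{\psi_r+Y(g)\},\qquad Y(g)=U\big((G_g)^{(r)}\big)-\psi_r.$$
The first term is $O(\gamma^\nu)$ on the interval in (12), so it is enough to bound $Y$. As in (8), $gY'(g)=U((\dot G_g)^{(r)})$.

Let $A$ be $G$ or $\dot G$. Since $\mu_p(\dot G)=p\,\mu_p(G)$, the moments of $A$ of orders $1,\dots,\nu-1$ vanish. Taylor's formula then gives, uniformly on the line,
$$(A_g)^{(r)}*f=A_g*f^{(r)}=\mu_0(A)f^{(r)}+O(g^\nu).$$
Now split $U((A_g)^{(r)})$ by (4). The constant term is $\mu_0(A)\psi_r+O(g^\nu)$. The term in $S$ has variance $O(1/n)$, because its argument is uniformly bounded. By (5), the term in $V$ has mean absolute value $O(n^{-1}g^{-r-1/2})=O(\gamma^\nu)$. As $\mu_0(G)=1$ and $\mu_0(\dot G)=0$, we obtain $\mathbb E|Y(g)|+\mathbb E|gY'(g)|\le C\delta$ on $[a\gamma,b\gamma]$. By (3), $\mathbb E\sup|Y|\le C\delta\{1+\log(b/a)\}$, which proves (12).

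Next, $\psi_r\ne0$. By dominated convergence and Plancherel's identity,
$$(-1)^{r/2}\psi_r=\lim_{g\downarrow0}(-1)^{r/2}\langle(\phi_g)^{(r)}*f,f\rangle=\lim_{g\downarrow0}\frac1{2\pi}\int t^re^{-g^2t^2/2}|\mathcal Ff(t)|^2dt,$$
and the last integral is positive and increases as $g$ decreases.

Suppose that the estimate of $\psi_{r+\nu}$ inserted in (2) converges in probability to some nonzero constant. The resulting pilot bandwidth, divided by $\gamma$, then converges in probability to a positive constant. By (12), the new estimate is $\psi_r+O_P(\delta)$, so it too has a nonzero limit. The initial estimate $\psi^{\rm NR}_{4+\ell\nu}(\hat\sigma)$ has a nonzero limit, and we may therefore descend to $r=4$. This gives $\hat\psi_{4,\ell}=\psi_4+O_P(n^{-\alpha})$ for each $\ell\in\{1,\dots,\mathrm L\}$. Finally,
$$|\hat h_{\mathrm{PI},\hat\ell}/h_0-1|\le\sum_{\ell=1}^{\mathrm L}\big|(\hat\psi_{4,\ell}/\psi_4)^{-1/5}-1\big|=O_P(n^{-\alpha}).\qquad\square$$
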